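\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\HH}{{\mathcal H}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\XX}{{\mathfrak X}}
\newcommand{\YY}{{\mathfrak Y}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bu}{{\bf u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MSE}{{\mathrm{MSE}}}
\newcommand{\E}[1]{{\mathbb E}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

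\begin{document}

\title{Attainable Performance Limits for Unbiased Estimation of Finite~Rate~of~Innovation Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Haim, Michaeli, and Eldar showed that an unbiased estimator of a finite rate of innovation (FRI) signal with $K$ parameters, observed in white Gaussian noise of variance $\sigma^2$, has mean-squared error (MSE) at least $K\sigma^2$. In this paper, we study the smallest MSE that can actually be attained. We first show that, in any model, $K$ can be replaced by the least dimension of an analytic manifold containing the model locally. This dimension may be infinite even when $K=1$. Next, we show that for a union of subspaces whose sum has dimension $M$, an unbiased estimator with finite MSE exists if and only if $M<\infty$, and that it requires at least $M$ samples. Our main result concerns streams of $L$ pulses with $M$ Fourier coefficients and continuous delays. For large $M$ and $d/\sigma$, the smallest MSE of an unbiased estimator at a signal $x$ is $\sigma^2[2L+o(1)+Me^{-(1+o(1))d^2/\sigma^2}]$, where $d$ is the distance from $x$ to the streams of $L-1$ pulses with complex parameters. This holds for fixed $L$ and bounded $\|x\|/d$, with no further condition on the spacing of the pulses. The Cram\'er--Rao bound therefore becomes attainable at the sharp threshold $d^2=\sigma^2\log M$.
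\end{abstract}

\section{Introduction}

Many analog signals have a large bandwidth but only a few free parameters per unit time. Such finite rate of innovation (FRI) signals, of which streams of delayed pulses are the standard example, can often be recovered exactly from about as many samples as they have parameters \cite{vetterli02}. Once noise is added, one asks instead for the smallest error that a sampling and reconstruction method can achieve.

Ben-Haim, Michaeli, and Eldar \cite{bme} approached this question through the Cram\'er--Rao bound (CRB). Their main theorem states that if a signal with $K$ parameters is observed in continuous-time white Gaussian noise of variance $\sigma^2$, then every unbiased estimator of the signal has mean-squared error (MSE) at least $K\sigma^2$ \cite[Th.~2]{bme}. They showed that this value is attained when the model is a subspace, and derived a companion bound for sampled measurements \cite[Th.~3]{bme}. This leaves open what an unbiased estimator can achieve in the nonlinear models which motivate the theory.

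The quantity in question is the Barankin bound \cite{barankin49}, the smallest MSE at a given signal among estimators that are unbiased over the whole model. It can be written as a norm in a reproducing kernel Hilbert space \cite{duttweiler73}, but this norm can seldom be evaluated. Its use for estimating a time delay goes back to \cite{swerling59,mcaulay71}, and in practice it is usually relaxed to finitely many test points \cite{nitzan23}. Among local refinements of the CRB, Do and Lozano \cite{do26} replace $K$ by the dimension of the span of the tangent cone, and Krishnan \cite{krishnan25} adds curvature terms. The nonexistence results of \cite{somekh16} concern estimators whose values must lie in the constraint set, a restriction which we do not impose.

The work closest to ours deals with $L$-sparse vectors in $\RR^M$. For this model, Schmutzhard et al.\ \cite{schmutzhard10} proved the lower bound $\sigma^2[L+(M-L)e^{-a^2/\sigma^2}]$, where $a$ is the $L$th largest entry in magnitude, and Jung et al.\ \cite{jung13} computed the Barankin bound exactly. Sparse vectors correspond to orthogonal pulses on a fixed grid. When the delays vary continuously, the model is a curved union of infinitely many subspaces, and the coordinatewise constructions of those papers are no longer available.

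We obtain matching lower and upper bounds for this continuous model. The lower bound extends the argument of \cite{schmutzhard10}, with a test point whose delays are allowed to be complex. The upper bound is the principal technical contribution. It is proved by constructing an exactly unbiased polynomial estimator whose error is controlled uniformly in the bandwidth. We also strengthen the bound $K\sigma^2$ for general FRI models, and find that in several standard ones the correct value is infinite.

We proceed as follows. Sections~\ref{se:def} and~\ref{se:types} describe the problem and the signal models, and Section~\ref{se:summary} summarizes the results. Section~\ref{se:math} collects the facts we need about the mean of an estimator. General bounds for continuous-time and sampled measurements are derived in Sections~\ref{se:cont} and~\ref{se:samp}. Section~\ref{se:app} treats pulse streams, and the construction of the estimator is given in the appendices.

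\section{Definitions}
\label{se:def}

\subsection{Notation}

We write $\HH$ for the real space $L_2[0,T_0]$ and $\HH_\CC$ for its complexification. Inner products are linear in the first argument, $j=\sqrt{-1}$, and logarithms are natural. Boldface letters denote finite vectors and matrices, $(\cdot)^*$ is the adjoint, and $\adj$ is the adjugate. The derivative of a map $F$ at $z$ is $DF(z)$.

For a homogeneous polynomial $P$ on a Hilbert space, with scalar or vector values, $\|P\|$ is the Hilbert--Schmidt norm of its symmetric coefficient tensor. This includes linear operators, so the identity on $\CC^M$ has norm $\sqrt M$. Since symmetrization is an orthogonal projection,
\begin{equation}\label{eq:product}
\|PP'\|\le\|P\|\,\|P'\|
\end{equation}
whenever $P$ is scalar-valued.

\subsection{Setting}

As in \cite{bme}, the signal belongs to $\XX=\{x_\bth:\bth\in\Theta\}\subset\HH$, where $\Theta\subset\RR^K$ is open and $\bth\mapsto x_\bth$ is Fr\'echet differentiable with injective derivative. The range of this derivative at the true signal $x$ is the $K$-dimensional tangent space $\TT$. We observe
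\begin{equation}
y(t)=x(t)+w(t),\qquad t\in[0,T_0],
\end{equation}
where $w$ is white Gaussian noise. That is, the variables $W(u)=\sigma^{-1}\int w(t)u(t)\,dt$, $u\in\HH$, are centered and jointly Gaussian, with $\E{W(u)W(v)}=\ip uv$. We extend $W$ linearly to $\HH_\CC$.

An estimator $\hat x$ is a measurable $\HH$-valued function of the observations, and $\MSE(\hat x,x)=\E{\|\hat x-x\|^2}$. Its \emph{mean function} $F(z)$ is its expectation when the signal is $z$. The estimator is unbiased if $F(z)=z$ for all $z\in\XX$. Our object of study is
\begin{equation}
B(x)\triangleq\inf\{\MSE(\hat x,x):\hat x\text{ is unbiased}\},
\end{equation}
with $B(x)=\infty$ if no unbiased estimator has finite MSE at $x$. In this notation, \cite[Th.~2]{bme} states that $B(x)\ge K\sigma^2$. No lower bound valid for all unbiased estimators can exceed $B(x)$.

\section{Types of FRI Signals}
\label{se:types}

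\subsection{Unions of Subspaces}

We call $\XX$ \emph{scalable} if for each $z\in\XX$ we have $az\in\XX$ for all $a$ in some open interval. Every union of subspaces is scalable, and so is a pulse stream whose amplitudes and delays range over any open set. We denote by $\MM$ the closed linear span of $\XX$ and put $M=\dim\MM$.

Often $M=\infty$. Distinct shifts of a nonzero pulse supported inside the observation window are linearly independent, so this occurs in the single-burst and semi-periodic channel sounding models of \cite{bme} with such pulses. It occurs in the periodic model whenever the pulse has infinitely many nonzero Fourier coefficients.

\subsection{Bandlimited Periodic Pulse Streams}
\label{ss:streams}

Let $T_0=2\pi$, and write $z_k$ for the coefficient of $z\in\HH_\CC$ along $e^{jkt}/\sqrt{2\pi}$. Fix an even, continuous, strictly positive function $\omega$ on $[-1,1]$. We consider real pulses $h$ with
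\begin{equation}\label{eq:spectrum}
|h_k|^2=\frac1m\,\omega\Big(\frac km\Big)\quad(|k|\le m),\qquad h_k=0\quad(|k|>m),
\end{equation}
where $m>L$. The phases of the coefficients are otherwise arbitrary. A constant $\omega$ covers the low-pass filtered Dirac pulse used in \cite{bme}. The model $\XX$ consists of the signals
\begin{equation}\label{eq:stream}
x(t)=\sum_{\ell=1}^La_\ell\,h(t-t_\ell)
\end{equation}
with nonzero real amplitudes and real delays that are distinct modulo $2\pi$. Here $M=2m+1$, and $K=2L$ because confluent Vandermonde matrices have full rank.

Since $h$ is a trigonometric polynomial, it can be delayed by a complex amount. We define
\begin{equation}\label{eq:d}
\YY\triangleq\Big\{\sum_{\ell=1}^{L-1}b_\ell\,h(t-s_\ell):b_\ell,s_\ell\in\CC\Big\},\qquad d(x)\triangleq\inf_{z\in\YY}\|x-z\|.
\end{equation}
Deleting one pulse shows that $d(x)\le\min_\ell|a_\ell|\,\|h\|$. The distance can be much smaller when two pulses nearly merge.

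\section{Summary of Main Results}
\label{se:summary}

Our results become more precise as more is assumed about the model. For an arbitrary model, Theorem~\ref{th:analytic} replaces $K$ by an analytic embedding dimension $\nu(x)\ge K$. For a scalable model, Theorem~\ref{th:union} gives
\[
K+(M-K)e^{-\|x\|^2/\sigma^2}\le B(x)/\sigma^2\le M,
\]
and Theorem~\ref{th:sampled} identifies exactly which sampling schemes permit unbiased estimation with finite MSE.

The main result is Theorem~\ref{th:main}. For the pulse streams \eqref{eq:stream} and any $\eps\in(0,1)$, it shows that
\[
2L+(M-2L-2)\,e^{-d(x)^2/\sigma^2}\le B(x)/\sigma^2\le2L+\eps+M\,e^{-(1-\eps)d(x)^2/\sigma^2}.
\]
The left inequality always holds. The right one holds once $M$ and $d(x)/\sigma$ are large, with no relation required between them, provided $L$ is fixed and $\|x\|/d(x)$ is bounded. Thus both the constant $2L$ and the exponent $d(x)^2/\sigma^2$ are optimal. For a single pulse, Theorem~\ref{th:single} gives $B(x)$ exactly at every noise level.

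\section{Mathematical Prerequisites: Mean Functions}
\label{se:math}

Fix $x\in\XX$. Expectations in this section are taken with $x$ as the true signal. The likelihood ratio of the signal $x+\sigma\xi$ with respect to $x$ is
\[
{\sf L}_\xi=\exp\Big(W(\xi)-\frac12\int\xi(t)^2dt\Big).
\]
This expression is an entire function of $\xi\in\HH_\CC$ with values in the square-integrable random variables, and $\E{|{\sf L}_\xi|^2}=e^{\|\xi\|^2}$. If $\hat x$ has finite MSE at $x$, its mean function therefore extends to the entire function
\begin{equation}\label{eq:mean}
F(x+\sigma\xi)=x+\E{(\hat x-x){\sf L}_\xi},\qquad\xi\in\HH_\CC.
\end{equation}
The next lemma is the Wiener--It\^o chaos expansion \cite{janson97}, applied to each coordinate of $\hat x$. It is the Gaussian case of the reproducing kernel description of the Barankin bound \cite{duttweiler73,jung13}.

\begin{lemma}\label{le:chaos}
Let $\hat x$ be unbiased with finite MSE at $x$, and write $F(x+\zeta)=x+\sum_{p\ge1}F_p(\zeta)$, where $F_p$ is homogeneous of degree $p$. Then
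\begin{equation}\label{eq:chaos}
\MSE(\hat x,x)=\sum_{p\ge1}p!\,\sigma^{2p}\|F_p\|^2.
\end{equation}
Conversely, every such series with real coefficients for which this sum is finite is the mean function of an estimator with this MSE.
\end{lemma}

Thus $B(x)$ is the infimum of \eqref{eq:chaos} over all series with $F(z)=z$ on $\XX$. Complex coefficients may be allowed, since taking their real parts preserves the constraint and does not increase the sum.

\begin{lemma}\label{le:twopoint}
Let $\hat x$ have finite MSE at $x$, and let $z\in\HH_\CC$. Suppose that $DF(x)$ is the identity on a subspace ${\mathcal U}\subset\HH$, and that $DF(z)$ is the identity on a subspace ${\mathcal V}\subset\HH$ orthogonal to ${\mathcal U}$ and to the real and imaginary parts of $z-x$. Then
\[
\MSE(\hat x,x)\ge\sigma^2\big(\dim{\mathcal U}+e^{-\|z-x\|^2/\sigma^2}\dim{\mathcal V}\big).
\]
\end{lemma}

\begin{proof}
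Let $\xi=(z-x)/\sigma$, and take orthonormal systems $\{u_i\}\subset{\mathcal U}$ and $\{v_i\}\subset{\mathcal V}$. Differentiating \eqref{eq:mean} at $0$ and at $\xi$ gives
\[
\E{(\hat x-x)W(u_i)}=\sigma u_i,\qquad\E{(\hat x-x){\sf L}_\xi W(v_i)}=\sigma v_i.
\]
The $W(v_i)$ are independent standard normal variables, jointly independent of ${\sf L}_\xi$ and the $W(u_i)$. Hence the variables $W(u_i)$ and $e^{-\|\xi\|^2/2}{\sf L}_\xi W(v_i)$ together form an orthonormal system. Bessel's inequality completes the proof.
\end{proof}

\section{Bounds for Continuous-Time Measurements}
\label{se:cont}

\subsection{Arbitrary Models}

Let $\nu(x)$ be the least dimension of a real-analytic submanifold of $\HH$ containing all points of $\XX$ sufficiently close to $x$. If there is no finite-dimensional submanifold of this kind, put $\nu(x)=\infty$.

\begin{theorem}\label{th:analytic}
For any set $\XX\subset\HH$ and any $x\in\XX$, we have $B(x)\ge\nu(x)\sigma^2$.
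\end{theorem}

The tangent space of such a submanifold contains the tangent cone of $\XX$. Theorem~\ref{th:analytic} therefore implies both the bound $K\sigma^2$ and the unbiased denoising bound of \cite{do26}.

\begin{proof}
Let $\hat x$ be unbiased with finite MSE, and put $A=DF(x)$. By \eqref{eq:chaos}, $\sigma^2\|A\|^2\le\MSE(\hat x,x)$. In particular $A$ is compact, so $I-A$ has closed range. Since $A$ is the identity on ${\mathcal N}=\ker(I-A)$, we have $\dim{\mathcal N}\le\|A\|^2$.

Let $\Pi$ be the orthogonal projection onto the range of $I-A$. The analytic map $z\mapsto\Pi(z-F(z))$ vanishes on $\XX$. Its derivative at $x$ maps onto that range and has kernel ${\mathcal N}$. By the analytic implicit function theorem, its zero set near $x$ is an analytic submanifold of dimension $\dim{\mathcal N}$. Thus $\nu(x)\le\|A\|^2$.
\end{proof}

The gap between $\nu(x)$ and $K$ can be infinite in the simplest nonlinear model.

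\begin{corollary}\label{co:delay}
Let $\XX=\{h(t-\theta):\theta\in\RR\}$, where $h\in L_2[0,2\pi]$ is a known periodic pulse. If the Fourier coefficients of $h$ do not decay exponentially, then $B(x)=\infty$ for all $x\in\XX$ and all $\sigma>0$.
\end{corollary}

\begin{proof}
Suppose that $\XX$ is contained, near $x$, in a finite-dimensional analytic submanifold. Trigonometric polynomials are dense, so inner products with finitely many of them form a coordinate chart $\pi$ on this submanifold near $x$. Let $\Psi$ be its analytic inverse. The entries of $\pi(x_\theta)$ are trigonometric polynomials in $\theta$, so $x_\theta=\Psi(\pi(x_\theta))$ is an analytic $\HH$-valued function on an interval. Cauchy's estimates give $|k|^p|h_k|\le Cp!\,R^{-p}$ for some $C,R>0$ and all $k,p$. Taking $p=\lfloor R|k|\rfloor$ shows that $h_k$ decays exponentially. Under our hypothesis, therefore, $\nu(x)=\infty$.
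\end{proof}

This applies to every nonzero smooth pulse whose support is shorter than the period, although the CRB for such a pulse is $\sigma^2$.

\subsection{Unions of Subspaces}

\begin{theorem}\label{th:union}
Let $\XX$ be scalable. Then, for all $x\in\XX$,
\begin{equation}\label{eq:union}
\sigma^2\big[K+(M-K)e^{-\|x\|^2/\sigma^2}\big]\le B(x)\le M\sigma^2.
\end{equation}
In particular, $B(x)<\infty$ if and only if $M<\infty$. If $0$ lies in the closure of $\XX$, then $\sup_{x\in\XX}B(x)=M\sigma^2$.
\end{theorem}

Geometrically, all the subspaces of a union meet at the origin. An unbiased estimator must respond correctly there to all $M$ directions, and analyticity carries part of this cost to every other signal.

\begin{proof}
Let $\hat x$ be unbiased with finite MSE at $x$. For $z\in\XX$, the entire function $a\mapsto F(az)-az$ vanishes on an interval, and hence everywhere. Differentiating at $a=0$ gives $DF(0)z=z$. By linearity and continuity,
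\begin{equation}\label{eq:origin}
DF(0)u=u\qquad\text{for all }u\in\MM.
\end{equation}
Differentiating at $a=1$ gives $DF(x)x=x$, and differentiating $F(x_\bth)=x_\bth$ shows that $DF(x)$ is the identity on $\TT$. Apply Lemma~\ref{le:twopoint} with $z=0$, ${\mathcal U}=\TT+\spn\{x\}$, and ${\mathcal V}=\MM\cap{\mathcal U}^\perp$. Since $\dim{\mathcal U}\ge K$, the lower bound follows. When $M<\infty$, the projection of $y$ onto $\MM$ is unbiased and has MSE $M\sigma^2$. The last assertion follows by letting $x\to0$.
\end{proof}

\section{Bounds for Sampled Measurements}
\label{se:samp}

Suppose now that only the samples $c_n=\ip y{s_n}+v_n$, $n=1,\ldots,N$, are available. Here $s_n\in\HH$, and the $v_n$ are centered Gaussian variables, possibly zero, that are independent of $w$ and whose law does not depend on the signal. Let ${\mathcal S}=\spn\{s_n\}$. The sampled CRB of \cite[Th.~3]{bme} is finite as soon as $\TT\cap{\mathcal S}^\perp=\{0\}$, which can be arranged with $K$ samples. The condition for an estimator to exist is much stronger.

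\begin{theorem}\label{th:sampled}
Let $\XX$ be scalable and $x\in\XX$. There is an unbiased estimator based on $c_1,\ldots,c_N$ with finite MSE at $x$ if and only if $\MM\cap{\mathcal S}^\perp=\{0\}$. In particular, $N\ge M$ is necessary.
\end{theorem}

\begin{proof}
Given such an estimator, average it over the $v_n$. The result is a function of $y$ with the same mean function and no larger MSE, so \eqref{eq:origin} holds. Adding $u\in{\mathcal S}^\perp$ to the signal does not change the law of the samples, so $DF(0)u=0$. Hence $\MM\cap{\mathcal S}^\perp=\{0\}$. Conversely, this condition makes the sampling operator injective on $\MM$, and any linear left inverse is an unbiased estimator with finite MSE.
\end{proof}

For example, the pulse shape experiments of \cite{bme} have $M=401$. With fewer than $401$ samples, every estimator with finite MSE is biased, whatever the kernels. The sampled CRB may still describe biased methods well at low noise, as those experiments suggest.

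\section{Application: Channel Estimation}
\label{se:app}

\subsection{Matching Bounds for Pulse Streams}

\begin{theorem}\label{th:main}
Consider the pulse streams of Section~\ref{ss:streams}.

(a) For all $x\in\XX$ and $\sigma>0$,
\begin{equation}\label{eq:lower}
B(x)\ge\sigma^2\big[2L+(M-2L-2)\,e^{-d(x)^2/\sigma^2}\big].
\end{equation}

(b) For every $\kappa\ge1$ and $\eps\in(0,1)$, there is a constant $C=C(L,\omega,\kappa,\eps)$ such that
\begin{equation}\label{eq:upper}
B(x)\le\sigma^2\big[2L+\eps+M\,e^{-(1-\eps)d(x)^2/\sigma^2}\big]
\end{equation}
whenever $x\in\XX$ satisfies $\|x\|\le\kappa\,d(x)$ and $\min\{M,\,d(x)/\sigma\}\ge C$.
\end{theorem}

The set $\YY$ plays the role that the origin played in Theorem~\ref{th:union}. A stream of $L-1$ pulses has one pulse to spare, and this pulse can be inserted anywhere. Unbiasedness at such a point therefore involves all $M$ directions. Part~(b) shows that, on the exponential scale, there is no other obstruction.

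\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
Let $\hat x$ be unbiased with finite MSE at $x$. The function $F(x_\bth)-x_\bth$ is entire in $\bth=(a_1,\ldots,a_L,t_1,\ldots,t_L)\in\CC^{2L}$ and vanishes on an open subset of $\RR^{2L}$. It thus vanishes identically. Differentiating with respect to $a_L$ at $a_L=0$ shows that, for every $z\in\YY$, the operator $DF(z)$ fixes all shifts of $h$. Hence it is the identity on $\MM$. Apply Lemma~\ref{le:twopoint} with ${\mathcal U}=\TT$, and with ${\mathcal V}$ the set of vectors in $\MM$ orthogonal to $\TT$ and to the real and imaginary parts of $z-x$. Then $\dim{\mathcal V}\ge M-2L-2$, and optimizing over $z\in\YY$ gives \eqref{eq:lower}.
\end{proof}

Part~(b) is proved in Appendices~\ref{ap:limit} and~\ref{ap:upper}, along the following lines. The Fourier coefficients of a stream, divided by those of $h$, form a Toeplitz matrix of rank at most $L$. This is the fact behind the annihilating filter method \cite{vetterli02}. It lets us recover the stream from a few combinations of rows and columns, at the price of dividing by a determinant. We combine a bounded number of these formulas into one map which is holomorphic on a ball of radius almost $d(x)$ about $x$. We then correct its derivative, and truncate the Taylor series of the factors arising from the division at a degree close to $d(x)^2/\sigma^2$. The truncation preserves exact unbiasedness, and its cost is the last term of \eqref{eq:upper}.

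\begin{corollary}\label{co:threshold}
Fix $L$ and $\omega$. Let $M\to\infty$ with $\|x\|/d(x)$ bounded and $d(x)^2/(\sigma^2\log M)\to\beta\in(0,\infty)$. Then
\[
\frac{B(x)}{\sigma^2}=\begin{cases}M^{1-\beta+o(1)},&\beta<1,\\ 2L+o(1),&\beta>1.\end{cases}
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:lower} and \eqref{eq:upper}, and let $\eps\to0$.
\end{proof}

Suppose, for example, that the ratios of the amplitudes stay bounded and that $M$ times the smallest spacing between the delays tends to infinity. We show at the end of Appendix~\ref{ap:limit} that
\begin{equation}\label{eq:separated}
d(x)=(1+o(1))\min_\ell|a_\ell|\,\|h\|.
\end{equation}
Corollary~\ref{co:threshold} then applies, and the transition occurs when the energy of the weakest pulse is $\sigma^2\log M$.

\subsection{Example: A Single Pulse}

When $L=1$, the Barankin bound can be computed exactly. Let $h$ be any nonconstant real trigonometric polynomial with $M$ nonzero coefficients, scaled so that $\pi_k=|h_k|^2$ is a probability distribution. Write $\pi^{*n}$ for its $n$-fold convolution, and define
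\[
K_n\triangleq(n+1)\sum_{k,s}\frac{\pi_k\,\pi^{*n}(s-k)^2}{\pi^{*(n+1)}(s)}-n,\qquad n\ge0,
\]
where terms with zero denominator are omitted.

\begin{theorem}\label{th:single}
Let $L=1$ and $\lambda=\|x\|^2/\sigma^2$. Then
\begin{equation}\label{eq:single}
B(x)=\sigma^2\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}K_n,
\end{equation}
and $M=K_0\ge K_1\ge K_2\ge\cdots$. If $\pi$ is uniform on $\{-m,\ldots,m\}$, then
\begin{equation}\label{eq:flat}
2+(M-2)e^{-\lambda}\le B(x)/\sigma^2\le3+(M-3)e^{-\lambda}.
\end{equation}
\end{theorem}

\begin{proof}
By scaling and symmetry we may take $\sigma=1$ and $x=\sqrt\lambda\,h$, and we may work in $\MM$. The sum $\sum_{p\ge0}p!\|F_p\|^2$, with $F_0=x$, is the integral of $\|F(x+\zeta)\|^2$ against the standard complex Gaussian measure \cite{bargmann61}. Put $G(z)=F(z)e^{\ip zx}$, and let $G_p$ be its homogeneous parts at the origin. Translating the integral gives
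\[
\lambda+\MSE(\hat x,x)=e^{-\lambda}\sum_{p\ge0}p!\,\|G_p\|^2.
\]
Write $h^\tau(t)=h(t-\tau)$. Comparing powers of the amplitude, we see that unbiasedness is equivalent to $G_0=0$ and
\[
G_{n+1}(h^\tau)=h^\tau\ip{h^\tau}x^n/n!\qquad(\tau\in\RR,\ n\ge0).
\]
We have $(h^\tau)^{\otimes(n+1)}=\sum_se^{-js\tau}v_s$, where the symmetric tensors $v_s$ are orthogonal and $\|v_s\|^2=\pi^{*(n+1)}(s)$. The constraint says that the $k$th coordinate of $G_{n+1}$, viewed as a functional on symmetric tensors, takes the value $h_k\lambda^{n/2}\pi^{*n}(s-k)/n!$ at $v_s$. Its norm is smallest when it vanishes on the orthogonal complement of the $v_s$. Hence
\[
\min\,(n+1)!\,\|G_{n+1}\|^2=\frac{\lambda^n}{n!}(K_n+n).
\]
Multiplying by $e^{-\lambda}$, summing, and subtracting $\lambda$ gives \eqref{eq:single}.

For monotonicity we use maximal correlation, as in Courtade's argument for Fisher information \cite{courtade16}. Let $S_n$ be the partial sums of independent variables with law $\pi$. If $\phi$ ranges over an orthonormal basis of the mean-zero functions in $L_2(\pi)$, Parseval's identity gives
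\[
K_n=1+(n+1)\sum_\phi\Var\E{\phi(S_1)\mid S_{n+1}}.
\]
Dembo, Kagan, and Shepp \cite{dks01} proved that $\Var\E{\psi(S_n)\mid S_{n+1}}\le\frac n{n+1}\Var\psi(S_n)$ for all $\psi$. Take $\psi(S_n)=\E{\phi(S_1)\mid S_n}$. The Markov property then yields $K_n\le K_{n-1}$.

Direct substitution gives $K_0=M$ and, for uniform $\pi$, $K_1=2(2M-1)/M-1<3$. This proves the right side of \eqref{eq:flat}. The left side is Theorem~\ref{th:union}.
\end{proof}

\subsection{Effect of a Small Bias}

The growth of the error below the threshold does not rely on the bias being exactly zero. We illustrate this with a standard test point argument; see \cite{derumigny20} for bias--variance bounds of this type for sparse vectors. Let $\omega$ be constant, and suppose that the bias of $\hat x$ has norm at most $\gamma\sigma$, with $\gamma<1$, on all streams of at most $L$ pulses.

Let $z$ be $x$ with its $\ell$th pulse removed, and put $\xi=(z-x)/\sigma$. The normalized pulses $e_i$ at the delays $t_\ell+2\pi i/M$, $1\le i<M$, are orthonormal and orthogonal to $\xi$. The variables
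\[
\tfrac12({\sf L}_{\xi+e_i}-{\sf L}_{\xi-e_i})=e^{-1/2}\,{\sf L}_\xi\sinh W(e_i)
\]
are thus orthogonal, with second moment $e^{\|\xi\|^2}\sinh1$. By \eqref{eq:mean}, the correlation of each with $\hat x-x$ has norm at least $(1-\gamma)\sigma$. Bessel's inequality gives
\[
\MSE(\hat x,x)\ge\frac{(1-\gamma)^2}{\sinh1}\,(M-1)\,\sigma^2e^{-a_\ell^2\|h\|^2/\sigma^2}.
\]
For separated pulses, \eqref{eq:separated} shows that this has the same exponent as \eqref{eq:lower} when $\ell$ is the weakest pulse.

\section{Conclusion}

The number of parameters alone does not determine how well an FRI signal can be estimated without bias. For a union of subspaces, the dimension $M$ of their sum decides whether a finite MSE is possible and how many samples it requires. For bandlimited pulse streams, we showed that the CRB must be supplemented by a term $\sigma^2Me^{-d(x)^2/\sigma^2}$, and that the exponent in this term cannot be improved.

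The upper bound has three limitations. Its constant comes from a compactness argument and is not explicit. It does not cover a growing number of pulses or an unbounded ratio $\|x\|/d(x)$. Finally, as is usual for the Barankin bound, the estimator is unbiased on the whole model but is tuned to the signal at which its MSE is evaluated. We do not know whether a single unbiased estimator attains the same threshold at all signals.

\appendices

\section{The Wideband Limit}
\label{ap:limit}

In both appendices all spaces are complex, and $\MM$ denotes the span of $e^{jkt}$, $|k|\le m$. We describe $z\in\MM$ by its \emph{moments} $\mu_k(z)=z_k/h_k$. By \eqref{eq:spectrum},
\[
\|z\|^2=\frac1m\sum_{|k|\le m}\omega(k/m)|\mu_k(z)|^2,
\]
and the pulse $h(t-s)$ has moments $e^{-jks}$.

Consider a sequence of streams $x_n\in\XX$ with bounded norms and with $m=m_n\to\infty$. We pass to subsequences freely and often suppress the index $n$. The letter $C$ denotes constants independent of $n$. Our aim is to describe the neighborhood of $x_n$ by objects that do not depend on $n$, in the manner of concentration-compactness arguments \cite{lions84}.

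\subsection{Clusters and Profiles}

We may assume that, for every pair of delays, $m$ times their distance on the circle converges in $[0,\infty]$. Having a finite limit is an equivalence relation, whose classes we call clusters. Choose a delay $\theta_c$ in each cluster $c$. For $\ell\in c$ we may write $t_\ell=\theta_c+\tau_{\ell,n}/m$ modulo $2\pi$, with $\tau_{\ell,n}\to\tau_\ell$.

Let $\EE=\bigoplus_cL_2([-1,1],\omega(s)\,ds)$. For continuous $g=(g_c)\in\EE$, define $\iota_ng\in\MM$ by
\[
\mu_k(\iota_ng)=\sum_cg_c(k/m)\,e^{-jk\theta_c}.
\]
For continuous $f$ and $g$,
\begin{equation}\label{eq:isometry}
\|\iota_ng\|\le C\|g\|_\infty,\qquad\ip{\iota_nf}{\iota_ng}\to\ip fg.
\end{equation}
Indeed, the terms involving a single cluster are Riemann sums. The others have the form $m^{-1}\sum_k\psi(k/m)e^{-jk(\theta_c-\theta_{c'})}$ with $c\ne c'$. These tend to zero by summation by parts when $\psi$ is smooth, and by uniform approximation when it is continuous.

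We say that a bounded sequence $z_n\in\MM$ has \emph{profile} $f\in\EE$ if $\ip{z_n}{\iota_ng}\to\ip fg$ for every continuous $g$. By \eqref{eq:isometry}, a diagonal argument, and the Riesz representation theorem, every bounded sequence has a subsequence with a profile, and
\begin{equation}\label{eq:lsc}
\|f\|\le\liminf\|z_n\|
\end{equation}
along that subsequence.

Let $\partial=d/ds$, and consider the differential operators $P_{c,n}=\prod_{\ell\in c}(\partial+j\tau_{\ell,n})$ and their limits $P_c$. The stream $x_n$ lies in $\iota_n(\bigoplus_c\ker P_{c,n})$, and its complexified tangent space is $\TT_n=\iota_n(\bigoplus_c\ker P_{c,n}^2)$. Solutions of these equations with fixed initial data at $s=0$ converge uniformly to solutions of the limiting equations. By \eqref{eq:isometry}, the images under $\iota_n$ of the corresponding bases have Gram matrices with nonsingular limits. The coordinates of $x_n$ are therefore bounded. After passing to a subsequence, we obtain a continuous $f^0$ such that
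\begin{equation}\label{eq:f0}
\|x_n-\iota_nf^0\|\to0,\qquad P_cf^0_c=0\ \text{ for all }c.
\end{equation}
In particular, $x_n$ has profile $f^0$. The same convergence of solutions gives
\begin{equation}\label{eq:tangent}
\dist(\iota_ng,\TT_n)\to0\qquad\text{if }P_c^2g_c=0\text{ for all }c.
\end{equation}

\subsection{Toeplitz Matrices}

For $z\in\MM$, let $\bZ(z)$ be the matrix with entries $\mu_{i-i'}(z)$, $0\le i,i'\le m$. Each pulse contributes a matrix of rank one, even if its delay is complex. Thus $\rank\bZ\le L$ on $\XX$ and $\rank\bZ\le L-1$ on $\YY$.

The counterpart of $\bZ$ for $f\in\EE$ is the block diagonal operator $\Gamma(f)$ on $\LL=\bigoplus_cL_2(0,1)$ given by
\[
(\Gamma(f)\phi)_c(s)=\int_0^1f_c(s-s')\phi_c(s')\,ds'.
\]
Fix a sequence $\phi_1,\phi_2,\ldots$ with dense span in $\LL$, where each $\phi_a$ is a real function in $C_0^\infty(0,1)$ placed in a single component $c_a$. Here $C_0^\infty(0,1)$ denotes the smooth functions with compact support in $(0,1)$, extended by zero. Let $\bu_a\in\CC^{m+1}$ have entries $m^{-1}\phi_a(i/m)e^{-ji\theta_{c_a}}$, and define
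\[
Q_{ab}(z)=\bu_a^*\bZ(z)\bu_b,\qquad Q^\infty_{ab}(f)=\ip{\Gamma(f)\phi_b}{\phi_a},
\]
\[
\Omega_r(z)=\max_{a\le r}\max\big\{\|\bZ(z)\bu_a\|_\infty,\ \|\bu_a^*\bZ(z)\|_\infty\big\}.
\]

\begin{lemma}\label{le:toeplitz}
For fixed $r$ and $a,b\le r$, we have $\Omega_r(z)\le C\|z\|$ and $|Q_{ab}(z)|\le C\,\Omega_r(z)$. If $z_n$ has profile $f$, then $Q_{ab}(z_n)\to Q^\infty_{ab}(f)$. If moreover $f=0$, then $\Omega_r(z_n)\to0$.
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $g^s\in\EE$ be the function $\phi_b(s-\cdot)/\omega$ placed in component $c_b$. Substituting $k=i-i'$ gives
\[
(\bZ(z)\bu_b)_i=e^{-ji\theta_{c_b}}\ip z{\iota_ng^{i/m}}.
\]
The entries of $\bu_a^*\bZ(z)$ have an analogous form, with $\phi_a(s+\cdot)$. This bounds $\Omega_r$. The bound on $Q_{ab}$ follows from $\|\bu_a\|_1\le C$.

The family $\{g^s\}$ is compact in the uniform norm. Hence $\ip{z_n}{\iota_ng^s}$ converges uniformly in $s$ to the continuous function $\psi(s)=(\Gamma(f)\phi_b)_{c_b}(s)$. Together with the analogous statement for rows, this proves the last assertion. It also gives
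\[
Q_{ab}(z_n)=\frac1m\sum_i\phi_a(i/m)\,\psi(i/m)\,e^{ji(\theta_{c_a}-\theta_{c_b})}+o(1),
\]
which tends to $Q^\infty_{ab}(f)$ by the argument used for \eqref{eq:isometry}.
\end{proof}

The proof of the next lemma includes a continuous form of Kronecker's classical theorem on Hankel and Toeplitz operators of finite rank; compare \cite{rochberg87}.

\begin{lemma}\label{le:distance}
We have $d(x_n)\to d_\infty\triangleq\inf\{\|f-f^0\|:f\in\EE,\ \rank\Gamma(f)\le L-1\}$.
\end{lemma}

\begin{proof}
Choose $z_n\in\YY$ with $\|z_n-x_n\|\le d(x_n)+1/n$. Along a subsequence attaining $\liminf d(x_n)$, this bounded sequence has a profile $f$. By Lemma~\ref{le:toeplitz}, all $L\times L$ minors of $(Q^\infty_{ab}(f))$ vanish, so $\rank\Gamma(f)\le L-1$. Applying \eqref{eq:lsc} to $z_n-x_n$ gives $\liminf d(x_n)\ge d_\infty$.

For the converse we use the following observation. If $P$ is a differential operator with constant coefficients, then
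\begin{equation}\label{eq:ode}
P(f_c*\phi)=0\text{ on }(0,1)\text{ for all }\phi\in C_0^\infty(0,1)\quad\Longrightarrow\quad Pf_c=0\text{ on }(-1,1).
\end{equation}
Indeed, the hypothesis says that the distribution $Pf_c$ vanishes on $(s-1,s)$ for each $s\in(0,1)$.

Now let $\rank\Gamma(f)\le L-1$, and let $r_c$ be the rank of block $c$. The functions $f_c*\phi$, restricted to $(0,1)$, form a space of smooth functions of dimension $r_c$. This space is invariant under $\partial$, because $\partial(f_c*\phi)=f_c*\partial\phi$. By the Cayley--Hamilton theorem and \eqref{eq:ode}, $f_c$ solves a monic differential equation of order $r_c$ with constant coefficients. In particular, $f_c=0$ if $r_c=0$.

Perturbing the characteristic roots to make them distinct, we can approximate $f$ uniformly by functions $g$ for which $g_c$ is a combination of $r_c$ exponentials $e^{-j\tau s}$, $\tau\in\CC$. The map $\iota_n$ sends such an exponential to a pulse with delay $\theta_c+\tau/m$. Since $\sum_cr_c\le L-1$, we have $\iota_ng\in\YY$. By \eqref{eq:isometry} and \eqref{eq:f0}, $\limsup d(x_n)\le\|g-f^0\|$. Hence $\limsup d(x_n)\le d_\infty$.
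\end{proof}

To deduce \eqref{eq:separated}, scale the streams so that $\min_\ell|a_\ell|=1$. Every subsequence has a further subsequence as above along which the amplitudes converge. There are then $L$ clusters, and each $f_c^0$ is a constant equal to the limit of the corresponding amplitude. Any $f$ with $\rank\Gamma(f)\le L-1$ has a zero component. Thus $d_\infty=\min_c\|f_c^0\|=\lim\min_\ell|a_\ell|\,\|h\|$, as required.

\section{Proof of Theorem~\ref{th:main}(b)}
\label{ap:upper}

Suppose that the assertion fails for some $L$, $\omega$, $\kappa$, and $\eps$. The ratio $B(x)/\sigma^2$ is unchanged when $x$ and $\sigma$ are scaled together. Hence there is a sequence of counterexamples to \eqref{eq:upper} with
\[
m_n\to\infty,\qquad\sigma_n\to0,\qquad d(x_n)=1,\qquad\|x_n\|\le\kappa.
\]
Pass to a subsequence as in Appendix~\ref{ap:limit}, and put $\rho=(1-\eps/2)^{1/3}$. For large $n$ we construct a polynomial $F$ on $\MM$ which is the identity on $\XX$ and for which \eqref{eq:chaos} is at most the right side of \eqref{eq:upper}. Composing $F$ with the projection onto $\MM$ and applying Lemma~\ref{le:chaos} then gives a contradiction.

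\subsection{A Holomorphic Partition of Unity}

By Lemma~\ref{le:distance}, $\rank\Gamma(f)\ge L$ on the ball ${\mathcal B}=\{f\in\EE:\|f-f^0\|\le\rho\}$. At each point of ${\mathcal B}$, therefore, some $L\times L$ minor of $(Q^\infty_{ab}(f))$ is nonzero. These minors are weakly continuous, and ${\mathcal B}$ is weakly compact. Hence there is an $r$ such that the $L\times L$ minors of $\bQ^\infty(f)=(Q^\infty_{ab}(f))_{a,b\le r}$ have no common zero in ${\mathcal B}$. Denote these minors by $\Delta_\alpha$, regarded as polynomials on $\CC^{r\times r}$.

The set ${\mathcal K}=\bQ^\infty({\mathcal B})$ is compact and convex, and hence polynomially convex. For such a set, every maximal ideal in the uniform closure of the polynomials consists of the functions vanishing at some point of ${\mathcal K}$ \cite[Ch.~III]{gamelin69}. The $\Delta_\alpha$ thus generate the unit ideal, so there are polynomials $\gamma_\alpha$ with $|1-\sum_\alpha\gamma_\alpha\Delta_\alpha|<1/2$ on ${\mathcal K}$. The functions $g_\alpha=\gamma_\alpha/\sum_{\alpha'}\gamma_{\alpha'}\Delta_{\alpha'}$ are holomorphic and bounded on a neighborhood ${\mathcal O}$ of ${\mathcal K}$, where they satisfy
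\begin{equation}\label{eq:bezout}
\sum_\alpha g_\alpha\Delta_\alpha=1.
\end{equation}
None of these objects depends on $n$.

Let $\bQ(z)=(Q_{ab}(z))_{a,b\le r}$. For large $n$, we have $\bQ(z)\in{\mathcal O}$ whenever $\|z-x_n\|\le\rho$. Otherwise, a sequence of exceptions would have a profile in ${\mathcal B}$ by \eqref{eq:lsc}, and its images under $\bQ$ would converge to a point of ${\mathcal K}$ by Lemma~\ref{le:toeplitz}. From now on we write $g_\alpha(z)$ and $\Delta_\alpha(z)$ for $g_\alpha(\bQ(z))$ and $\Delta_\alpha(\bQ(z))$.

\subsection{A Local Reconstruction Formula}

Suppose that the minor $\Delta_\alpha$ has row set $I$ and column set $J$. Let $\bU_I$ and $\bU_J$ be the matrices whose columns are the corresponding $\bu_a$. If $\bZ=\bZ(z)$ has rank at most $L$, then
\begin{equation}\label{eq:schur}
\Delta_\alpha(z)\,\bZ=\bZ\bU_J\adj(\bU_I^*\bZ\bU_J)\bU_I^*\bZ.
\end{equation}
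Indeed, entry $(i,i')$ of the difference of the two sides is the determinant of the $(L+1)\times(L+1)$ matrix $(\bU_I,{\bf e}_i)^*\bZ(\bU_J,{\bf e}_{i'})$, where the ${\bf e}_i$ are coordinate vectors.

For any $z\in\MM$, define $G_\alpha(z)\in\MM$ as follows. Its $k$th moment is entry $(k,0)$ of the right side of \eqref{eq:schur} if $k\ge0$, and entry $(0,-k)$ if $k<0$. Then $G_\alpha$ is a polynomial of degree at most $L+1$, and
\begin{equation}\label{eq:G}
G_\alpha(z)=\Delta_\alpha(z)\,z\qquad(z\in\XX).
\end{equation}
By \eqref{eq:bezout}, the map $R=\sum_\alpha g_\alpha G_\alpha$ is the identity on $\XX$ near $x_n$. Its derivative $A=DR(x_n)$ is therefore the identity on $\TT_n$.

Each moment of $R(z)$ is a sum of a bounded number of terms. Each term is the product of a fixed holomorphic function of $\bQ(z)$, an entry of $\bZ(z)\bu_b$, and an entry of $\bu_a^*\bZ(z)$, with $a,b\le r$. Since $\bQ(x_n)$ converges in ${\mathcal O}$, the product rule and Lemma~\ref{le:toeplitz} give
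\begin{equation}\label{eq:rows}
|\mu_k(A\delta)|\le C_0\,\Omega_r(\delta)\qquad(\delta\in\MM),
\end{equation}
with $C_0$ independent of $k$ and $n$.

\subsection{Correcting the Derivative}

To obtain the constant $2L$, we must make the derivative small on $\TT_n^\perp$. For an integer $r'>L$, let $N_{r'}(z)$ be the vector of all $(L+1)\times(L+1)$ minors of $(Q_{ab}(z))_{a,b\le r'}$. It vanishes on $\XX$, so $DN_{r'}(x_n)$ vanishes on $\TT_n$.

\begin{lemma}\label{le:correct}
For each $\eta>0$ there are $r'$ and $C_1$ such that, for all large $n$ and all $\delta\in\MM$ orthogonal to $\TT_n$,
\[
C_0\,\Omega_r(\delta)\le\eta\|\delta\|+C_1\|DN_{r'}(x_n)\delta\|.
\]
\end{lemma}

\begin{proof}
Suppose not, and take $C_1=r'\to\infty$. Since $\Omega_r(\delta)\le C\|\delta\|$, we find along a subsequence unit vectors $\delta_n\perp\TT_n$ such that $C_0\Omega_r(\delta_n)>\eta$, while the derivative at $x_n$ of each fixed $(L+1)\times(L+1)$ minor in the direction $\delta_n$ tends to zero. We may assume that $\delta_n$ has a profile $f$. By Lemma~\ref{le:toeplitz},
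\begin{equation}\label{eq:detder}
\frac d{dt}\Big|_{t=0}\det\big[\ip{\Gamma(f^0+tf)\psi_b}{\chi_a}\big]_{a,b=0}^L=0
\end{equation}
whenever all $\psi_b$ and $\chi_a$ are among $\phi_1,\phi_2,\ldots$. By multilinearity and continuity, \eqref{eq:detder} holds for all $\psi_b,\chi_a\in\LL$.

Since $\rank\Gamma(f^0)\ge L$, we can choose the vectors with indices $1,\ldots,L$ so that the corresponding block is invertible at $t=0$. Fix a cluster $c$ and $\psi,\chi\in C_0^\infty(0,1)$. Take $\psi_0=P_c\psi$ and $\chi_0=P_c^*\chi$ in component $c$, where $P_c^*$ is the formal adjoint. By \eqref{eq:f0}, $\Gamma(f^0)\psi_0=0$ and $\Gamma(f^0)^*\chi_0=0$. Row $0$ and column $0$ of the matrix thus vanish at $t=0$, and \eqref{eq:detder} reduces to
\[
0=\ip{\Gamma(f)\psi_0}{\chi_0}=\ip{P_c^2(f_c*\psi)}\chi.
\]
By \eqref{eq:ode}, $P_c^2f_c=0$ for every $c$. Hence $f$ is continuous, and \eqref{eq:tangent} gives $\|f\|^2=\lim\ip{\delta_n}{\iota_nf}=0$. Lemma~\ref{le:toeplitz} now yields $\Omega_r(\delta_n)\to0$, a contradiction.
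\end{proof}

Since $\|h\|^2\le3\max\omega$, we can fix $\eta>0$ with $\eta^2\|h\|^2\le\eps/2$ for all $n$. Take $r'$ from Lemma~\ref{le:correct} and write $N=N_{r'}$. By \eqref{eq:rows} and the Hahn--Banach theorem, applied on the graph of $DN(x_n)$ over $\TT_n^\perp$, there are linear functionals $e_k$ and $\lambda_k$ with
\[
\mu_k(A\delta)=e_k(\delta)+\lambda_k(DN(x_n)\delta)\quad(\delta\perp\TT_n),\qquad\|e_k\|\le\eta,\quad\|\lambda_k\|\le C_1.
\]
Extend $e_k$ by zero on $\TT_n$. Let $E$ and $\Lambda$ be the linear maps into $\MM$ whose $k$th moments are $e_k$ and $\lambda_k$. The operator $A-\Lambda DN(x_n)$ is the identity on $\TT_n$ and equals $E$ on $\TT_n^\perp$. Its Hilbert--Schmidt norm therefore satisfies
\begin{equation}\label{eq:linear}
\|A-\Lambda DN(x_n)\|^2=2L+\sum_k|h_k|^2\|e_k\|^2\le2L+\eps/2.
\end{equation}

\subsection{Truncation}

Write $\sigma=\sigma_n$, and put $p_*=\lfloor\rho^3/\sigma^2\rfloor$ and $q=p_*-L-1$. For large $n$ we have $q\ge1$. Let $\tilde g_\alpha$ be the Taylor polynomial of degree $q$ of $g_\alpha(z)$ at $x_n$. Define
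\begin{equation}\label{eq:F}
\Phi=1-\sum_\alpha\tilde g_\alpha\Delta_\alpha,\qquad F(z)=\Phi(z)\,z+\sum_\alpha\tilde g_\alpha(z)G_\alpha(z)-\Lambda N(z).
\end{equation}
By \eqref{eq:G}, the polynomial $F$ is the identity on \emph{all} of $\XX$. By \eqref{eq:bezout}, the expansion of $\Phi$ at $x_n$ contains only the degrees $q+1,\ldots,q+L$. In particular, the linear part of $F$ at $x_n$ is $F_1=A-\Lambda DN(x_n)$, which is controlled by \eqref{eq:linear}.

We next bound the higher terms. The function $\zeta\mapsto g_\alpha(x_n+\zeta)$ is bounded by $C$ for $\|\zeta\|\le\rho$. By Cauchy's estimate, its homogeneous part $g_{\alpha,p}$ of degree $p$ is at most $C\rho^{-p}$ on the unit sphere. It depends only on the projection of $\zeta$ onto a subspace of some dimension $v\le r^2$. The mean square of a homogeneous polynomial $P$ of degree $p$ over the unit sphere of $\CC^v$ is $\|P\|^2/\binom{p+v-1}p$. Hence
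\begin{equation}\label{eq:gp}
\|g_{\alpha,p}\|^2\le C(p+1)^{r^2}\rho^{-2p}.
\end{equation}
This is the step that requires $r$ to be independent of $M$.

Each of the scalar polynomials $\Delta_\alpha$, $\mu_k(G_\alpha)$, and $\mu_k(\Lambda N)$ is a sum of a bounded number of products of at most $L+1$ linear functionals of bounded norm. Since $\|x_n\|\le\kappa$, inequality \eqref{eq:product} bounds the norms of their homogeneous parts at $x_n$, uniformly in $k$ and $n$. Since $\sum_k|h_k|^2\le C$, the same is true of the vector-valued polynomials $G_\alpha$ and $\Lambda N$.

The only remaining factor in \eqref{eq:F} is $z=x_n+\zeta$, whose linear part has norm $\sqrt M$. This part is multiplied by $\Phi$, so it contributes only to the degrees $q+2,\ldots,p_*$. Combining \eqref{eq:product} and \eqref{eq:gp}, we find that $F_p=0$ for $p>p_*$, and
\[
\|F_p\|^2\le C(p+1)^{r^2}\rho^{-2p}\cdot\begin{cases}1,&2\le p\le p_*-L,\\ M,&p_*-L<p\le p_*.\end{cases}
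\]

Let $b_p=p!\,(\sigma/\rho)^{2p}$. For $p\le p_*$ we have $b_p/b_{p-1}=p\sigma^2/\rho^2\le\rho$, and therefore
\[
\sum_{p=2}^{p_*}(p+1)^{r^2}b_p\le Cb_2\le C\sigma^4.
\]
For the $L$ highest degrees, Stirling's formula gives
\[
b_p\le p!/p^p\le e\sqrt p\,e^{-p}\le C\sigma^{-1}e^{-\rho^3/\sigma^2}.
\]
Substituting these estimates and \eqref{eq:linear} into \eqref{eq:chaos}, we obtain
\[
\frac{B(x_n)}{\sigma^2}\le2L+\frac\eps2+C\sigma^2+CM\sigma^{-2r^2-3}e^{-(1-\eps/2)/\sigma^2}.
\]
The constants $C$ and $r$ do not depend on $n$, and $\sigma=\sigma_n\to0$. For large $n$, the right side is thus at most $2L+\eps+Me^{-(1-\eps)/\sigma^2}$. Since $d(x_n)=1$, this is \eqref{eq:upper}, contrary to the choice of the sequence. \hfill$\square$

\end{document}
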